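\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Higher-Order Allan Variance in One Pass:
Approximating the Overlapping Estimator in Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the memory needed to obtain the overlapping Allan variance curve of
difference order $N$ from a clock record that is read only once. The record
consists of $M$ integers of size polynomial in $M$, its length is known in
advance, and no noise model is assumed. Three results are proved. First, for
every fixed $N$, a randomized polynomial-time algorithm with $(\log M)^{O(N)}$
bits approximates the curve to any fixed relative accuracy, simultaneously at
all averaging times up to $M/(32N)$ sampling periods. The Allan, Hadamard and
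modified Allan variances are covered. Second, for any prescribed upper limit on
the curve, there are $(\log M)^{O(N)}$ averaging times such that every record
that meets the limit there meets it on this whole range, up to a factor
$(\log M)^{O(N)}$. Third, memory of order $(\log M/\log\log M)^N$ is necessary,
and linear memory is necessary if the range exceeds $M/(N+1)$ by a fixed factor.
Thus the memory requirement is $(\log M)^{\Theta(N)}$, and the range is optimal
up to an absolute constant.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The stability of an atomic clock is reported as a curve, which gives a mean
squared difference of the clock reading deviation at each averaging time
\cite{riley}. Ishizaki, Ichimura, Kawaguchi, Yano and Hanado \cite{ishizaki}
explained which difference has to be used. For the standard clock model, they
proved that the Allan variance of difference order $N$ is independent of time
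exactly when $N$ is at least the order of the clock. They named two tasks for
future work: an efficient estimation algorithm, and a treatment of the
overlapping version. This paper concerns the memory that such an algorithm needs.

At an averaging time of $m$ sampling periods, the overlapping estimator combines
readings that are up to $Nm$ periods apart. Its direct evaluation at long
averaging times therefore stores a fixed fraction of the record. For one $m$
chosen in advance, this storage can be replaced by a random projection
\cite{ams}, but each $m$ needs its own projection. Interpolation from a sparse
grid is not reliable. For instance, a periodic disturbance of unknown period
hides the noise of the clock except near the multiples of that period.
Approximate autocovariances do not suffice either, because the variance can be a
tiny remainder left after drift and disturbances cancel.

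Our first and main contribution is that the record need not be stored. For a
record of known length $M$ with integer readings of polynomial size, a
randomized one-pass algorithm with $(\log M)^{O(N)}$ bits approximates the
overlapping estimator to any fixed relative accuracy, at all $m\le M/(32N)$
simultaneously. No reading is omitted from the estimator, and the guarantee
holds for every record. See Theorem~\ref{thm:main}.

The closest earlier results concern distances between shifted strings, which
correspond to $N=1$. Erg\"un, Jowhari and Sa\u{g}lam \cite{ejs} find an exact
period of at most $M/2$ in polylogarithmic memory. El Ghazi and Starikovskaya
\cite{egs} find all shifts up to $M/2$ with at most $k$ mismatches in
$O(k^2\log^3M)$ bits. Crouch and McGregor \cite{cm} and Golan et al.\
\cite{golan} approximate distances under cyclic shifts with sketches of size
about $\sqrt M$, the former by sketching in the Fourier domain. Small-space
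approximation of Hamming distances in a stream is also the subject of a recent
preprint by Uzna\'nski \cite{uznanski}. We have not compared its bounds with
ours, and we claim no novelty for $N=1$.

The variances used for clocks have $N\ge2$, and for them we know of no earlier
bound $o(M)$. They combine three or more shifted copies of the record and are
not distances. Indeed, we show that on a finite record the triangle inequality
between averaging times can fail by a factor proportional to $M$.

Our second contribution is a substitute for that inequality. A stability
specification is usually a mask, that is, an upper limit at each averaging time.
For every mask on the lags $m\le M/(4N)$, we find polylogarithmically many test
lags such that any record that passes these tests satisfies the whole mask up to
a polylogarithmic factor. See Theorem~\ref{thm:mask}. For $N=1$ and cyclic
records, the curve is the Laplacian spectrum of a weighted circulant graph, and
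related counting arguments appear in the sparsification of codes and Cayley
graphs \cite{kps,hsieh}.

Our third contribution shows that the form of the main result is forced. Memory
of order $(\log M/\log\log M)^N$ is necessary, so no fixed power of $\log M$
serves all difference orders. Moreover, linear memory is necessary once the
range exceeds $M/(N+1)$ by a fixed factor. See Theorem~\ref{thm:lower}.

These are results about memory. The algorithm takes time polynomial in $M$ per
reading, and its constants are large.

Section~\ref{sec:model} describes the estimator and the model of computation.
Section~\ref{sec:mask} develops the inequalities between averaging times and
proves Theorem~\ref{thm:mask}. Section~\ref{sec:alg} constructs the algorithm,
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} lists
what remains open.

\medskip
\noindent\textbf{Notation}~
Intervals consist of integers, and a lag is a positive integer. We write
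$\|f\|_X$ for the Euclidean norm of a sequence on an interval $X$, and $1_X$ for
the indicator of $X$. The shift is $(Sf)[k]:=f[k+1]$, and $\Delta_m:=S^m-1$.
The letter $c$ denotes an absolute constant, and $C_N$ and $O_N(\cdot)$ involve
constants that depend only on $N$. Their values may change from line to line.
With $\ell$ as in \eqref{eq:ell} below, $a\lesssim b$ means
$a\le C_N\ell^{cN}b$.

\section{Description of Records and Algorithms}\label{sec:model}

\subsection{Overlapping Estimator}

A record is a sequence of integers $y[0],\ldots,y[M-1]$ with $|y[k]|\le U$,
where $U\ge1$. It represents the clock reading deviation, sampled with period
$\tau$ and expressed in units of the counter resolution. Put
\begin{equation}\label{eq:ell}
\ell:=\lceil\log_2(4MU)\rceil .
\end{equation}
For a real or complex sequence $f$ on an interval $X$, define
\[
E_n(m;f,X):=\Bigl(\sum_{k:\ k,\,k+nm\in X}
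\bigl|\Delta_m^nf[k]\bigr|^2\Bigr)^{1/2}.
\]
We call the indices $k$ in this sum the valid positions, and we omit $f$ and $X$
when they are clear. The overlapping estimator of the higher-order Allan
variance is
\begin{equation}\label{eq:est}
\hat\sigma_N^2(m\tau):=
\frac{E_N(m;y,[0,M))^2}{r_0^{(N)}(m\tau)^2(M-Nm)},
\end{equation}
where $r_0^{(N)}$ is the normalizing constant of \cite{ishizaki}. The
denominator does not depend on the readings, so only the numerator has to be
approximated.

\subsection{One-Pass Algorithms}

\begin{definition}
A \textit{one-pass algorithm} is given $N$, $M$, $U$ and $\varepsilon$, and then
receives the readings in order. It \textit{evaluates the curve with accuracy
$\varepsilon$} on a set of lags if, from its final state, it computes
$E_N(m;y,[0,M))^2$ within a factor $1\pm\varepsilon$ for every $m$ in that set.
\end{definition}

The memory includes all stored random bits and all work space. Probabilities
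refer to the coins of the algorithm, the record being arbitrary and fixed. An
algorithm that is about to exceed its memory bound stops and fails.

\section{Reduction to Few Averaging Times}\label{sec:mask}

\subsection{Formulation}

For $N=1$ and cyclic records, the value at lag $a+b$ is at most the sum of the
values at $a$ and $b$. Nothing similar holds for the Allan variance of a finite
record. To see this, let $M=200w$ and $\zeta=e^{2\pi\mathrm i/w}$, and take
\[
f[k]=\zeta^k\Bigl(k-\frac{2\zeta(w+1)}{\zeta-1}\Bigr).
\]
Then $\Delta_w^2f=0$, while for $m\equiv1\pmod w$,
\[
\Delta_m^2f[k]=\zeta^k\bigl\{(\zeta-1)^2k+2\zeta(\zeta-1)(m-w-1)\bigr\}.
\]
On $[0,M)$, the modulus of this expression is $O(1/w)$ for $m=w+1$, and it tends
to $4\pi$ for $m=2w+1$. Hence $E_2(2w+1)$ exceeds $E_2(w)+E_2(w+1)$ by a factor
of order $M$. The same is true for the real part of $f$.

We shall isolate the cancellations responsible for this in a linear space of
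small dimension. Throughout this section, sequences may be complex and $U$ plays
no role. We work in one octave $[L,2L)$ with $L\le M$, and call an interval a
\textit{window} if its length is $O_N(\ell L)$. Auxiliary difference orders $n$
are at most $4N$.

Let $w\in[L,2L)$ and let $J$ be an interval with at least $nw$ points. The
\textit{extrapolation} of $f$ from $J$, with order $n$ and step $w$, is the
unique sequence $p$ on $\mathbb Z$ that satisfies $\Delta_w^np=0$ and agrees with
$f$ on the first $nw$ points of $J$. On each residue class modulo $w$, it is a
polynomial of degree less than $n$.

\subsection{Analysis}

\begin{lemma}\label{lem:extra}
If $J$ is contained in a window $X$, then
\begin{align}
\|f-p\|_X&\lesssim E_n(w;f,X),\label{eq:res}\\
\|f\|_X&\lesssim\|f\|_J+E_n(w;f,X).\label{eq:spread}
\end{align}
\end{lemma}

\begin{IEEEproof}
Each residue class modulo $w$ has at most $H=O_N(\ell)$ points in $X$. A
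sequence $g$ of length at most $H$ that vanishes somewhere satisfies
$\|g\|\le H\|\Delta_1g\|$. On each class, $f-p$ vanishes at $n$ consecutive
points, so each of its differences of order less than $n$ vanishes somewhere.
Using the inequality $n$ times gives \eqref{eq:res} with the factor $H^n$.
Lagrange interpolation on each class gives $\|p\|_X\le nH^n\|f\|_J$, and
\eqref{eq:spread} follows.
\end{IEEEproof}
\medskip

In particular, for a sequence annihilated by $\Delta_w^n$, the norms over any two
subintervals of a window, each with at least $nw$ points, agree up to a factor
$\lesssim1$. We refer to this as \textit{norm equivalence}.

\begin{lemma}\label{lem:prop}
Let $X$ be a window, let $u\in[L,2L)$, and let $a,v<2L$ be lags.
\begin{enumerate}
\item[(a)] If $Y\subset X$ is an interval with $|Y|\ge na+2NL$, then
\[
E_n(a;f,X)\lesssim E_n(a;f,Y)+E_N(u;f,X).
\]
\item[(b)] If $|X|\ge10NL$, $n\le3N$ and $a=|u\pm v|$, then
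\[
E_{N+n}(a;f,X)\lesssim E_N(u;f,X)+E_n(v;f,X).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (a), apply \eqref{eq:spread}, with order $N$ and step $u$, to
$g=\Delta_a^nf$ on its valid positions. Since differences commute, the last term
is at most $2^nE_N(u;f,X)$.

For (b), put $r=N+n$. We have either $\Delta_a=S^v\Delta_u+\Delta_v$ or
$S^{\min(u,v)}\Delta_a=\pm(\Delta_u-\Delta_v)$. Every term in the $r$th power of
the right side contains $\Delta_u^N$ or $\Delta_v^n$, and involves only shifts in
$[0,8NL)$. Evaluating at the first $2NL$ points of $X$ gives the required bound
for $\Delta_a^rf$ on $2NL$ consecutive valid positions. The argument for (a)
extends it to all valid positions.
\end{IEEEproof}
\medskip

Part (b) restores a triangle inequality at the price of raising the order. We
need sums of about $\ell$ lags, so we cannot pay that price for each summand.
The next lemma shows that one increase of the order is enough.

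\begin{lemma}\label{lem:mixed}
Let $\Delta_w^np=0$, let $R=2n-1$, and let $b_1,\ldots,b_R$ be integers with
$|b_i|\le2w$. On any interval $J$ of $nw$ points,
\[
\|\Delta_{b_1}\cdots\Delta_{b_R}p\|_J^2
\le C_N\sum_{i=1}^R\|\Delta_{b_i}^np\|_J^2 .
\]
\end{lemma}

\begin{IEEEproof}
We may take $J=[0,nw)$. There are $w$-periodic sequences $g_j$ and polynomials
$P_\zeta$ of degree less than $n$ such that
\[
p[k]=\sum_{j<n}(k/w)^jg_j[k]=\sum_{\zeta^w=1}\zeta^kP_\zeta(k/w).
\]
On the residue class of $r\in[0,w)$, the values of $p$ in $J$ are obtained from
the $g_j[r]$ by the Vandermonde matrix with nodes $r/w+i$, $0\le i<n$. Its
entries are bounded and its determinant depends only on $n$. By Parseval's
identity, $\|p\|_J^2$ is therefore within a factor $C_N$ of
$w\sum_\zeta|P_\zeta|^2$, where $|P|$ is the norm of the coefficient vector. So
it suffices to prove the inequality for each $\zeta$ separately.

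On $P_\zeta$, the operator $\Delta_b$ acts as $\theta_b+G_b$, where
\[
\theta_b=\zeta^b-1,\qquad (G_bP)(x)=\zeta^b\{P(x+b/w)-P(x)\}.
\]
The operators $G_{b_i}$ commute and have norm at most $C_N$. Any product of $n$
of them is zero. Choose $b$ among the $b_i$ with the largest $|\theta_b|$. If
$\theta_b=0$, then $\Delta_{b_1}\cdots\Delta_{b_R}$ acts as zero. Otherwise
\[
\Delta_b^{-n}=\sum_{j<n}\binom{-n}{j}\theta_b^{-n-j}G_b^j .
\]
In the expansion of $\Delta_b^{-n}\Delta_{b_1}\cdots\Delta_{b_R}$, a term with
$j$ factors $G$ has a scalar coefficient $O_N(|\theta_b|^{R-n-j})$. Only terms
with $j\le n-1=R-n$ survive, and $|\theta_b|\le2$. Hence this operator has norm
at most $C_N$, which proves the claim.
\end{IEEEproof}
\medskip

We now expand $\Delta_m^N$ in terms of a few lags. Let $N\le n\le4N$, and let $X$
be a window with $|X|\ge4nL$. Let $p$ be the extrapolation of $f$ from some
$J\subset X$, with order $n$ and step $w\in[L,2L)$. Let $\Lambda$ be a set of at
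most $2\ell+1$ lags smaller than $2L$. Denote by $\mathcal D$ the set of all
products of at most $2n-1$ operators $\Delta_{\pm a}$ with $a\in\Lambda$, so that
$|\mathcal D|\lesssim1$. Finally, let $Z$ be the window obtained by extending
$X$ by $(4\ell+2)NL$ points on each side.

\begin{lemma}\label{lem:dec}
Suppose that $m\in[L,2L)$ is a signed sum $\sum_{a\in\Lambda'}\pm a$ with
$\Lambda'\subset\Lambda$. Then there is an identity, independent of $f$ and $X$,
\begin{equation}\label{eq:dec}
\Delta_m^N=Q_m+\sum_\nu c_\nu S^{t_\nu}D_\nu ,
\end{equation}
in which $Q_m$ is a linear combination of $\mathcal D$, $D_\nu\in\mathcal D$ and
$|t_\nu|\le(4\ell+2)NL$. All coefficients are integers, and the sum of their
moduli is $\lesssim1$. With $\rho:=E_n(w)+\max_{a\in\Lambda'}E_n(a)$, we have
\begin{gather}
\|f-p\|_X\lesssim\rho,\qquad \|D_\nu p\|_Z\lesssim\rho,\label{eq:small}\\
\|Q_mp\|_Z\lesssim E_N(m)+\rho,\qquad
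E_N(m)\lesssim\|Q_mp\|_Z+\rho.\label{eq:Q}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Put $R=2n-1$. For $0\le j\le N$, repeat the signed sum $j$ times to write
$jm=b_1+\cdots+b_s$ with $s\le N(2\ell+1)$. For $F\subset\{1,\ldots,s\}$, put
$\Delta_F=\prod_{i\in F}\Delta_{b_i}$. Expand $S^{jm}=\prod_i(1+\Delta_{b_i})$,
and group the sets with at least $R$ elements by their $R$ smallest elements.
This gives
\[
S^{jm}=\sum_{|F|<R}\Delta_F+\sum_{|F|=R}S^{t(F)}\Delta_F,
\qquad t(F)=\sum_{i>\max F}b_i .
\]
Summing with the weights $(-1)^{N-j}\binom Nj$ yields \eqref{eq:dec}, where each
$D_\nu$ has exactly $R$ factors $\Delta_{\pm a}$ with $a\in\Lambda'$.

The first bound in \eqref{eq:small} follows from \eqref{eq:res}. It implies
$E_n(a;p,X)\lesssim\rho$ for $a\in\Lambda'$. This norm is taken over at least
$2nL$ positions, so norm equivalence gives
$\|\Delta_{\pm a}^np\|_Z\lesssim\rho$. Lemma~\ref{lem:mixed} and norm
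equivalence give the second bound in \eqref{eq:small}.

On the valid positions for $m$, of which there are at least $2nL$, we have
\begin{equation}\label{eq:split}
\Delta_m^Nf=\Delta_m^N(f-p)+Q_mp+\sum_\nu c_\nu S^{t_\nu}D_\nu p .
\end{equation}
The first and last terms on the right have norm $\lesssim\rho$ there. Norm
equivalence for $Q_mp$ now proves \eqref{eq:Q}.
\end{IEEEproof}
\medskip

The individual terms of $Q_mp$ may be very large. What matters is that they are
the same few sequences for every $m$, with no shift depending on $m$.

The set $\Lambda$ will be a greedily chosen dissociated set, a standard device of
additive combinatorics \cite{taovu}. Let $W$ be a real function on a set of lags
smaller than $2L$. Scan the lags in order of increasing $W$, breaking ties by
size, and keep a lag unless it is a signed sum of distinct lags already kept.
Call the resulting ordered set $\Lambda(W)$.

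The subset sums of $\Lambda(W)$ are distinct, since otherwise some kept lag would
be a signed sum of earlier ones. Its size $d$ therefore satisfies $2^d\le2dM$,
whence $d\le2\ell$. We represent each $m$ as a signed sum from the shortest
possible initial segment of $\Lambda(W)$. Then
\begin{equation}\label{eq:greedy}
W(a)\le W(m)\quad\text{for every $a$ in the representation of $m$.}
\end{equation}
The first element of $\Lambda(W)$ minimizes $W$. Given access to $W$, exhaustive
search finds the set and the representations in time polynomial in $M$, while
storing only $O(\ell)$ numbers.

\begin{theorem}\label{thm:mask}
Let $W$ be a positive function on a set $\mathcal A\subset\{1,\ldots,M\}$, and
put $G=C_N(\log_24M)^{cN}$. There is a set $\Gamma\subset\mathcal A$ with
$|\Gamma|\le G$, depending only on $N$ and $W$, such that
\begin{equation}\label{eq:mask}
\max_{m\in\mathcal A}\frac{E_N(m;f,X)^2}{W(m)^2}
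\le G\sum_{b\in\Gamma}\frac{E_N(b;f,X)^2}{W(b)^2}
\end{equation}
for every interval $X$ with $|X|\ge4N\max\mathcal A$ and every complex sequence
$f$ on $X$.
\end{theorem}

\begin{IEEEproof}
Take $U=1$ in \eqref{eq:ell}. By taking a union over octaves, we may assume that
$\mathcal A\subset[L,2L)$ and $|X|\ge4NL$. Use Lemma~\ref{lem:dec} with $n=N$ and
$\Lambda=\Lambda(W)$, and let $w$ be the first element of $\Lambda$.

Regard $Q_m/W(m)$ as a coefficient vector in $\mathbb R^{\mathcal D}$. Choose
among these vectors a basis of their span, and exchange one basis vector for
another of the vectors as long as this more than doubles the volume. Let
$\mathcal B$ index the final basis, which is a barycentric spanner in the sense
of \cite{ak}. By Cramer's rule,
\begin{equation}\label{eq:span}
\frac{Q_m}{W(m)}=\sum_{b\in\mathcal B}\beta_{mb}\frac{Q_b}{W(b)},
\qquad|\beta_{mb}|\le2 .
\end{equation}
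Put $\Gamma=\Lambda\cup\mathcal B$, so that $|\Gamma|\lesssim1$.

Suppose first that $|X|=4NL$, and let $\mu=\max_{b\in\Gamma}E_N(b)/W(b)$. By
\eqref{eq:greedy}, the number $\rho$ belonging to $m$ is at most $2\mu W(m)$. The
first inequality in \eqref{eq:Q} gives $\|Q_bp\|_Z\lesssim\mu W(b)$ for
$b\in\mathcal B$. By \eqref{eq:span}, $\|Q_mp\|_Z\lesssim\mu W(m)$ for all
$m\in\mathcal A$. The second inequality in \eqref{eq:Q} then gives
$E_N(m)\lesssim\mu W(m)$, which implies \eqref{eq:mask}.

A longer $X$ is covered by subintervals of length $4NL$ spaced $2NL$ apart,
together with one that ends at the end of $X$. Each set $[k,k+Nm]\subset X$ lies
in at least one and at most three of them. For each $m$, we add the inequalities
for these subintervals.
\end{IEEEproof}
\medskip

If the values of $W$ have $O_N(\ell)$ bits, then the number of exchanges and the
work space in this proof are $\lesssim1$. Thus $\Gamma$ can be computed in
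polynomial time and memory $\lesssim1$ from access to $W$.

The denominator of \eqref{eq:est} can be absorbed in $W$, so
Theorem~\ref{thm:mask} applies to any mask for $\hat\sigma_N^2$ on
$m\le M/(4N)$. Taking expectations for each $m$, it also applies to the ensemble
variance $\sigma_N^2$ of any clock for which that variance is independent of
time.

\section{One-Pass Evaluation}\label{sec:alg}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $N\ge1$ and $0<\varepsilon\le1/2$, there is a randomized one-pass
algorithm with at most
\[
C_N\,\varepsilon^{-c}\,\bigl(\log_24MU\bigr)^{cN}
\]
bits of memory that has the following property. For every record of known length
$M$ with integer readings bounded by $U$, with probability at least $1-1/M$, it
evaluates the curve with accuracy $\varepsilon$ on all lags $m\le M/(32N)$. For
fixed $N$, its running time is polynomial in $M$, $\log U$ and $1/\varepsilon$.
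\end{theorem}

The idea is as follows. If $E_N(w)$ is small, then any block of $Nw$ readings
nearly determines the rest of its window. A later block can therefore stand in
for a second look at readings that have already passed. We use such looks to find
better lags $w$ and better sets $\Lambda$.

We may assume $\varepsilon\ge1/M$, since otherwise the record can be stored. A
probability is called \textit{negligible} if it can be made smaller than
$2^{-C\ell}$, for any prescribed $C=C(N)$, within the stated memory. Only
$2^{O_N(\ell)}$ events will occur in the proof, so negligible failures can be
discarded by a union bound.

Each linear stage of a sketch is rounded once, entry by entry, to $O_N(\ell)$
bits, and is then applied in exact arithmetic. The rounded stage is exactly
linear, and it moves the image of a vector $z$ by at most $2^{-C\ell}\|z\|$.
Hence cancellation between sketches does not amplify rounding errors. Matrices
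are never stored, because their entries can be recomputed from the random seeds.

\subsection{Linear Sketches}

We use two published facts. There are random matrices with entries $0,\pm1$,
whose number of rows and seed length are polynomial in $\log d$, $1/\eta$ and
$\log(1/\delta)$, with the following property. For each fixed $u\in\mathbb R^d$,
with probability $1-\delta$, the image of $u$ yields $\|u\|$ within a factor
$1\pm\eta$ \cite{ams}, and it yields every coordinate of $u$ within $\eta\|u\|$
\cite{ccf}. The next lemma is an instance of precision sampling \cite{ako}.

\begin{lemma}\label{lem:diag}
There is a random linear sketch on $\mathbb R^d$, of size polynomial in $\log d$,
$1/\eta$ and $\log(1/\delta)$, such that for any fixed $u$ and
$\phi\in[-1,1]^d$, the sum $\sum_j\phi_ju_j^2$ is recovered within $\eta\|u\|^2$
with probability $1-\delta$. The sketch does not depend on $\phi$.
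\end{lemma}

\begin{IEEEproof}
We may assume that $\phi\ge0$, $u\ne0$ and $\eta$ is small. Obtain
$\Theta\in[2\|u\|^2,8\|u\|^2]$ from a norm sketch. Let $t_j$ be pairwise
independent and uniform on $\{1/H,2/H,\ldots,1\}$, where $H$ is the least power
of two above $d/\eta$. Put $v_j=u_j/\sqrt{t_j}$. Since
$\mathbb E\|v\|^2\le(1+\ln H)\|u\|^2$, Markov's inequality and a coordinate
sketch give $\tilde v$ with $\max_j|\tilde v_j-v_j|\le\eta\|u\|$, except with
probability $\eta^3$.

The computable number $\Theta\sum_j\phi_j1\{|\tilde v_j|\ge\sqrt\Theta\}$ then
lies between the two numbers
\[
V_\pm=\Theta\sum_j\phi_j\,1\bigl\{|v_j|\ge(1\pm\eta)\sqrt\Theta\bigr\}.
\]
The $j$th event has probability $u_j^2/((1\pm\eta)^2\Theta)+O(1/H)$. Hence
$V_\pm$ has mean $\sum_j\phi_ju_j^2+O(\eta\|u\|^2)$ and variance $O(\|u\|^4)$.
The average of $O(\eta^{-2})$ independent copies has error $O(\eta\|u\|^2)$ with
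probability at least $2/3$. Take the median of $O(\log(1/\delta))$ such averages,
and rescale $\eta$.
\end{IEEEproof}
\medskip

\begin{lemma}\label{lem:step}
Consider the setting of Lemma~\ref{lem:dec} with $f=y$, and let $Y\subset X$ be
an interval fixed in advance. Suppose that $w$, $\Lambda$ and a rule for choosing
representations are supplied just before $J$ begins, independently of the coins
used here. Let $2^{-O_N(\ell)}\le\eta\le1/2$. With memory $\lesssim\eta^{-c}$ and
negligible failure probability, once $Y$ and $J$ have been read, one can estimate
$E_N(m;y,Y)$ for every represented $m\in[L,2L)$ with error at most
\[
\eta\bigl(E_N(m;y,X)+\rho\bigr).
\]
\end{lemma}

\begin{IEEEproof}
We first construct a linear sketch $\Phi$ of real sequences supported in $Z$, of
size polynomial in $\ell$ and $1/\xi$, such that $\Phi z$ and $\Phi z'$ yield
\begin{equation}\label{eq:corr}
\sum_{k\in I}z[k]z'[k+t]\quad\text{within}\quad O(\xi)(\|z\|^2+\|z'\|^2)
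\end{equation}
for any fixed interval $I\subset Z$ and shift $|t|<|Z|$.

For $I=Z$, take the unitary Fourier transform of length $2|Z|$ after padding with
zeros. The sum equals
$\sum_\lambda\mathrm{Re}\,(e^{\mathrm it\lambda}\overline{\hat z_\lambda}
\hat z'_\lambda)$. This consists of four diagonal bilinear forms in the real and
imaginary parts of $\hat z$ and $\hat z'$. Sketch all these parts with the same
matrix from Lemma~\ref{lem:diag}, and use polarization.

For general $I$, we use hashing by primes as in \cite{gm}. Translate $Z$ to start
at zero, and also sketch each product of $z$ with a multiplier
\[
\chi_{j,q,i}[k]=1\{\lfloor k/2^j\rfloor\equiv i\pmod q\},
\]
where $2^j\le|Z|$, $q$ is one of the first $B$ primes, and $i$ is a residue
modulo $q$. For a given integer $i$, the average of $\chi_{j,q,i}$ over $q$
equals one on the $i$th dyadic interval of length $2^j$. Elsewhere in $Z$ it is
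at most $(\log_2|Z|)/B$, because a nonzero integer of modulus at most $|Z|$ has
at most $\log_2|Z|$ prime divisors. Since $I$ is a disjoint union of $O(\log|Z|)$
dyadic intervals, a known combination $\psi$ of the multipliers satisfies
$|\psi-1_I|\le\xi$, with $B=O(\xi^{-1}\log^2|Z|)$. Linearity provides the sketch
of $\psi z$, and \eqref{eq:corr} follows.

While reading $Y$, accumulate $\Phi(1_Yy)$. This does not require $w$ or
$\Lambda$. While reading $J$, accumulate $\Phi(1_Yp)$ and $\Phi(1_ZDp)$ for all
$D\in\mathcal D$. This is possible because these are linear functions of the
readings in $J$, with coefficients that are known when $J$ begins.

By linearity, we then have the sketches of $1_Y(y-p)$, $1_ZQ_mp$ and
$1_ZD_\nu p$. By Lemma~\ref{lem:dec}, each of these sequences has norm
$\lesssim E_N(m;y,X)+\rho$. On the valid positions in $Y$, \eqref{eq:split}
expresses $\Delta_m^Ny$ as a combination of their shifts, with coefficients of
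total modulus $\lesssim1$. Expanding the square and using \eqref{eq:corr} gives
$E_N(m;y,Y)^2$ with error $\lesssim\xi(E_N(m;y,X)+\rho)^2$. A suitable $\xi$ with
$1/\xi\lesssim\eta^{-2}$ gives the claim, after taking the square root of the
positive part.
\end{IEEEproof}

\subsection{Short Averaging Times}

\begin{lemma}\label{lem:short}
Put $K=\ell+N+2$. With memory $\lesssim\varepsilon^{-c}$ and negligible failure
probability, the curve can be evaluated with accuracy $\varepsilon$ on all
octaves $[L,2L)$ such that $L$ is a power of two and $T:=(2K+4)NL\le M$.
\end{lemma}

\begin{IEEEproof}
We treat the octaves in parallel. Fix one, and let $\gamma\le1/6$ be a
sufficiently small constant multiple of $\varepsilon$.

\textit{One window.}
Let $T\le|X|<4T$. Denote the first $4NL$ points of $X$ by $X_0$, and the next $K$
blocks of $2NL$ points by $J_1,\ldots,J_K$. Write $E(m)=E_N(m;y,X)$ and
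$F(m)=E_N(m;y,X_0)$. By Lemma~\ref{lem:prop}(a), there is a known $\kappa$ with
$1\le\kappa\lesssim1$ such that
\begin{equation}\label{eq:kappa}
F(a)\le E(a)\le\kappa\bigl(F(a)+E(m)\bigr),\qquad a,m\in[L,2L).
\end{equation}

Start with $W_1=0$. In round $r$, apply Lemma~\ref{lem:step} with fresh coins,
$n=N$, $J=J_r$, $\Lambda=\Lambda(W_r)$ and $\eta=\gamma/(22\kappa^2)$, taking the
first element of $\Lambda$ as $w$. For $r<K$, take $Y=X_0$ and let $W_{r+1}$ be
the resulting estimate of $F$. For $r=K$, take $Y=X$. The sketches of $1_Yy$ for
all rounds are accumulated from the start of $X$. The functions $W_r$ are
evaluated from the sketches when needed.

We show by induction that
\begin{equation}\label{eq:inv}
|W_r(m)-F(m)|\le\frac{E(m)}{2\kappa}+\delta_r,
\qquad\delta_r:=2^{N+\ell+1-r}.
\end{equation}
For $r=1$, this follows from $F\le2^NU\sqrt M$. Suppose that it holds for $r$,
and let $W_r(a)\le W_r(m)$. Then
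\[
F(a)\le F(m)+\frac{E(a)+E(m)}{2\kappa}+2\delta_r ,
\]
and \eqref{eq:kappa} gives $E(a)\le5\kappa E(m)+4\kappa\delta_r$. By
\eqref{eq:greedy}, we have $\rho\le10\kappa E(m)+8\kappa\delta_r$. The error in
round $r$ is therefore at most
\[
\gamma\Bigl(\frac{E(m)}{2\kappa}+\frac{\delta_r}{2}\Bigr),
\]
which proves \eqref{eq:inv} for $r+1$.

Since $\delta_K=1/2$, the last round estimates $E(m)$ within
$\gamma(2E(m)+1)/4$. Now $E(m)^2$ is an integer. If we replace estimates below
$1/2$ by zero, the relative error is at most $\gamma$ in every case. We call the
data of the last round a \textit{summary} of $X$. It gives $E(m)^2$ within a
factor $1\pm3\gamma$.

\textit{Many windows.}
Divide $[0,M)$ into consecutive intervals $I_1,\ldots,I_h$ with lengths in
$[T,2T)$. If $h=1$, we are done. Otherwise, since $Nm<T$,
\[
E_N(m;y,[0,M))^2=\sum_{j=1}^{h-1}E_N(m;y,I_j\cup I_{j+1})^2
-\sum_{j=2}^{h-1}E_N(m;y,I_j)^2 .
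\]
Each sum is at most twice the left side, so it suffices to approximate each
within a factor $1\pm O(\gamma)$. At most three summaries are under construction
at any time, but there may be too many finished ones to keep. We thin them by
sensitivity sampling \cite{ls}.

Consider a list of weighted summaries. Let $f_i(m)$ be the weighted estimate of
$E^2$ given by the $i$th one, and let $f=\sum_if_i$. Put
$s_i=\max_mf_i(m)/f(m)$, with $0/0=0$. Apply Theorem~\ref{thm:mask} with
$W=\sqrt f$ on the set where $f>0$. The same $\Gamma$ serves all the windows, so
\[
\sum_is_i\lesssim\sum_{b\in\Gamma}\sum_i\frac{f_i(b)}{f(b)}=|\Gamma|.
\]
Thus $\sum_is_i\le\Sigma$ for a known $\Sigma\lesssim1$.

If the list has more than $B$ members, at least half of them have
$s_i\le2\Sigma/B$. Pair these members, keep a random one from each pair, and
double its weight. The change in $f(m)$ is a sum of independent symmetric terms
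$\pm(f_i(m)-f_{i'}(m))$, whose squares add up to at most $(2\Sigma/B)f(m)^2$. By
Hoeffding's inequality, a suitable $B\lesssim\gamma^{-2}$ makes the change at
most $\gamma f(m)/\ell$ for all $m$, except with negligible probability. A
bounded number of such steps reduces $2B$ members to at most $B$.

Finally, arrange the lists as a binary counter \cite{bs}. A new summary enters at
level zero. Two lists at the same level are joined, thinned to at most $B$
members, and moved up one level. There are at most $\ell$ levels, so the total
relative error is $O(\gamma)$ and only $O(\ell B)$ summaries are stored.
\end{IEEEproof}

\subsection{Long Averaging Times}

For the longest averaging times, the record has no room for $K$ rounds. We
replace them by four stages, in which short lags tell us which frequency bands
can locate a good step $w$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:short}, it remains to treat powers of two $L$ with
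$32NL\le M<(2K+4)NL$. Then $X=[0,M)$ is a window. Write $E_n(a)=E_n(a;y,X)$, and
let $Y_1,\ldots,Y_4$ be the first four blocks of $8NL$ readings.

Put $L'=\lfloor L/(\ell+4N+4)\rfloor$, and call the lags up to $L'$ short. Divide
$[L,2L)$ into $O_N(\ell)$ cells of at most $L'+1$ consecutive lags, and treat the
cells in parallel. Fix one. For the analysis, let $m_*$ minimize $E_N$ on the
cell, and let $\theta$ be the least power of two with
$\theta\ge\max\{1,E_N(m_*)\}$. Note that $\theta\le2^{N+\ell}$.

\textit{Stage 1.}
Apply Lemma~\ref{lem:short} to the readings in $Y_1$, with the orders $2N$ and
$4N$. By the choice of $L'$, this gives estimates $W(a)$ of $E_{2N}(a;y,Y_1)$ and
$W'(a)$ of $E_{4N}(a;y,Y_1)$, within a factor two, for all short $a$.
Lemma~\ref{lem:prop}(a) with $u=m_*$ shows that
\begin{equation}\label{eq:W}
\tfrac12W(a)\le E_{2N}(a)\lesssim W(a)+\theta,\qquad
\tfrac12W'(a)\le E_{4N}(a)\lesssim W'(a)+\theta .
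\end{equation}
For each $j=0,\ldots,N+\ell$, compute the test set of Theorem~\ref{thm:mask} for
the order $2N$ and the mask $W+2^j$ on the short lags. Let $\Gamma$ be the union
of these sets. It contains the test set for $W+\theta$, and $|\Gamma|\lesssim1$.

\textit{Stage 2.}
Let $q(j)=(1-(j/(8NL))^2)^d$, where $d$ is a sufficiently large multiple of
$\ell$, depending on $N$. Let $h$ be the restriction of $q$ to $|j|\le L$,
normalized so that $\sum_jh[j]^2=1$. For the $2L+1$ frequencies
$\lambda=2\pi s/(2L+1)$, $0\le s\le2L$, define
\[
y_\lambda[k]=\frac1{\sqrt{2L+1}}\sum_{|j|\le L}h[j]e^{\mathrm i\lambda j}y[k+j].
\]
For an interval $Y$, let $Y^-$ be obtained by deleting $L$ points from each end.
These filters commute with differences, and
$\sum_\lambda|z_\lambda[k]|^2=\sum_jh[j]^2|z[k+j]|^2$ for every sequence $z$.
Therefore
\begin{equation}\label{eq:bank}
E_n(a;y,Y^{--})^2\le\sum_\lambda E_n(a;y_\lambda,Y^-)^2\le E_n(a;y,Y)^2 .
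\end{equation}

Let $H$ be the least power of two above $4(2L+1)$. Take $C_N\ell$ independent
families $(t_\lambda)$, each consisting of pairwise independent uniform variables
on $\{1/H,\ldots,1\}$. Denote the resulting sequences
$y_\lambda/\sqrt{t_\lambda}$ by $x_i$, where $i$ specifies a frequency and a
family. Put $Y=Y_2\cup Y_3$. With probability at least $0.9$,
\begin{align}
\sum_iE_N(m_*;x_i,Y^-)^2&\lesssim\theta^2,\label{eq:e1}\\
\sum_iE_{2N}(b;x_i,Y_2^-)^2&\lesssim(W(b)+\theta)^2
&&\text{for all }b\in\Gamma,\label{eq:e2}\\
\max_iE_{2N}(a;x_i,Y_2^-)&\ge E_{2N}(a;y,Y_2^{--})
&&\text{for all short }a.\label{eq:e3}
\end{align}
The first two bounds follow from \eqref{eq:W}, \eqref{eq:bank},
$\mathbb E[1/t_\lambda]\le1+\ln H$ and Markov's inequality. For the third, assume
that its right side is positive, and let $\pi_\lambda$ be the share of $\lambda$
in $\sum_\lambda E_{2N}(a;y_\lambda,Y_2^-)^2$. It is enough that
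$t_\lambda\le\pi_\lambda$ for some $\lambda$ in some family. In one family, these
events have probabilities adding up to some $\mu\in[3/4,1]$. By pairwise
independence, one of them occurs with probability at least $\mu-\mu^2/2>0.4$.
So \eqref{eq:e3} fails only with negligible probability.

For $b\in\Gamma$, let $u^b$ consist of the real and imaginary parts of
$\Delta_b^{2N}x_i[k]$, for all $i$ and all valid positions $k$ in $Y_2^-$. This
is a linear function of the readings in $Y_2$, so we can sketch it by
Lemma~\ref{lem:diag}. Let $\Pi\lesssim1$ be a threshold, to be fixed below. Use
accuracy $1/(8\Pi)$, taking for $\phi$ the constant one and the indicators of the
coordinates belonging to each $i$. This produces a list $\mathcal L$ of
$O(\Pi|\Gamma|)$ indices, which contains every $i$ that carries a fraction at
least $1/\Pi$ of some nonzero $\|u^b\|^2$.

\textit{Stage 3.}
While reading $Y_3$, store the moments
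\[
\sum_{k\in Y_3}k^se^{\mathrm i\lambda k}y[k],\qquad0\le s\le2d,
\]
to $O_N(\ell^2)$ bits, for each frequency occurring in $\mathcal L$. For
$k\in Y_3^-$, extend the sum defining $y_\lambda[k]$ to all $j$ with
$k+j\in Y_3$, using the polynomial $q$. The added terms contribute at most
$MUe^{-d/(64N^2)}$, and the extended sum is a known combination of the moments.
Thus, for $i\in\mathcal L$, we can evaluate $E_N(m;x_i,Y_3^-)$ within $1/2$ for
every $m$. Choose $w$ in the cell to minimize the maximum of these computed
values over $i\in\mathcal L$. If $\mathcal L$ is empty, choose any $w$ in the
cell.

We claim that
\begin{equation}\label{eq:pivot}
E_{3N}(w)\lesssim\theta .
\end{equation}
This is clear if $w=m_*$, so assume that $a=|w-m_*|$ is a short lag. For
$i\in\mathcal L$, the choice of $w$ and \eqref{eq:e1} give
$E_N(w;x_i,Y_3^-)\lesssim\theta$. Lemma~\ref{lem:prop}(a) with $u=m_*$ extends
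this bound to $Y^-$. Lemma~\ref{lem:prop}(b) then gives
\begin{equation}\label{eq:listed}
E_{2N}(a;x_i,Y_2^-)\lesssim\theta,\qquad i\in\mathcal L .
\end{equation}

Now let $i$ attain the maximum in \eqref{eq:e3} for this $a$, and denote that
maximum by $g$. Since $|Y_2^{--}|\ge4NL$, Lemma~\ref{lem:prop}(a) gives
\begin{equation}\label{eq:g}
E_{2N}(a)\lesssim g+\theta .
\end{equation}
Suppose that $g>\theta$. Then $W(a)+\theta\lesssim g$ by \eqref{eq:W} and
\eqref{eq:g}. Theorem~\ref{thm:mask}, applied to $x_i$ on $Y_2^-$ with the mask
$W+\theta$, provides $b\in\Gamma$ such that
\[
W(b)+\theta\lesssim E_{2N}(b;x_i,Y_2^-).
\]
By \eqref{eq:e2}, we get $\|u^b\|\lesssim E_{2N}(b;x_i,Y_2^-)$. The rounding of
$u^b$ does not affect this, because $\theta\ge1$. None of the implied factors
depends on $\Pi$, so we can fix $\Pi\lesssim1$ large enough to ensure
$i\in\mathcal L$. Then \eqref{eq:listed} gives $g\lesssim\theta$.

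Hence $g\lesssim\theta$ in all cases, and $E_{2N}(a)\lesssim\theta$ by
\eqref{eq:g}. Since $w=m_*\pm a$, Lemma~\ref{lem:prop}(b) proves
\eqref{eq:pivot}.

\textit{Stage 4.}
Apply Lemma~\ref{lem:step} with fresh coins to the whole record, with $n=4N$,
$J=Y_4$, step $w$ and $\Lambda=\{w\}\cup\Lambda(W')$. A lag $m\ne w$ in the cell
is $w$ plus a signed sum of lags $b\in\Lambda(W')$ with $W'(b)\le W'(|m-w|)$. For
these lags, \eqref{eq:W}, Lemma~\ref{lem:prop}(b) and \eqref{eq:pivot} give
\[
E_{4N}(b)\lesssim E_{4N}(|m-w|)+\theta\lesssim E_N(m)+\theta .
\]
Also $E_{4N}(w)\le2^NE_{3N}(w)\lesssim\theta$ and $\theta\le2E_N(m)+1$. Thus
$\rho\lesssim E_N(m)+1$ for every $m$ in the cell.

Put $\gamma=\varepsilon/3$. A suitable $\eta$ with $1/\eta\lesssim1/\varepsilon$
makes the error at most $\gamma(2E_N(m)+1)/4$. As in Lemma~\ref{lem:short},
replacing estimates below $1/2$ by zero and squaring gives accuracy
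$\varepsilon$ on the cell.

The four stages succeed with probability at least $0.8$. We run $C_N\ell$
independent copies in parallel and report medians, which makes the failure
probability negligible. The total memory is $\lesssim\varepsilon^{-c}$. All
sketch updates, decodings and searches are nested loops of bounded depth over
polynomially many items, so the running time is polynomial.
\end{IEEEproof}

\subsection{Example}

Let $U$ be polynomial in $M$ and let $\varepsilon$ be fixed. With $N=2$,
Theorem~\ref{thm:main} gives the overlapping Allan variance for $m\le M/64$ in
polylogarithmic memory. With $N=3$, it gives the overlapping Hadamard variance
for $m\le M/96$.

The modified Allan variance and the time variance are based on the sums
$\sum_{j<m}\Delta_m^2y[k+j]$. These equal $\Delta_m^3s[k]$ for the running sum
$s[k]=\sum_{j<k}y[j]$ \cite{greenhall}. The sequence $s$ is a record of length
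$M+1$, bounded by $MU$, and it is available in one pass. So these two variances
are also obtained for $m\le M/96$.

\section{Necessary Memory}\label{sec:lower}

The following theorem shows that both the exponent and the range in
Theorem~\ref{thm:main} have the correct dependence on $N$.

\begin{theorem}\label{thm:lower}
Fix $N\ge1$. Consider one-pass algorithms that, for every record, evaluate the
curve with accuracy $1/2$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] For $U\ge M$ and sufficiently large $M$, the lags $m\le M/(32N)$
require at least $C_N^{-1}(\log M/\log\log M)^N$ bits.
\item[(b)] For fixed $0<\delta\le1/N$ and sufficiently large $M$, the lags
$m<(1+\delta)M/(N+1)$ require at least $\delta M/(cN)$ bits, even for $U=1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) We encode nearly orthogonal sign vectors as spectral lines. Such vectors are
used in a similar way for subspace sketches in \cite{lww}. Let $d$ be the largest
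integer with $B^d\le M/(32N)$, where $B=4d$. Then $d$ is of order
$\log M/\log\log M$.

Fix a small $\beta\in(0,1)$ depending on $N$. There is a set
$\mathcal U\subset\{\pm1\}^d$, of size between $d^N/C_N$ and $d^N$, such that
\begin{equation}\label{eq:orth}
\sum_{u\in\mathcal U\setminus\{x\}}(|\langle x,u\rangle|+1)^{2N}
\le\beta d^{2N},\qquad x\in\mathcal U .
\end{equation}
Indeed, for independent uniform vectors each term has mean $O_N(d^N)$. If we draw
a sufficiently small multiple of $d^N$ vectors, each violates \eqref{eq:orth}
with probability at most $1/4$, and we delete those that do. No two remaining
vectors are equal or opposite.

Define
\[
\lambda_u=\sum_{j=0}^{d-1}u_jB^{-j-1},\qquad
m_x=\Bigl|\sum_{i=0}^{d-1}x_iB^i\Bigr|\in[1,B^d).
\]
The numbers $|\lambda_u|$, $u\in\mathcal U$, are distinct multiples of $B^{-d}$
in $(0,1/2)$. In the product of the two sums, the terms with $i>j$ are integers,
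and those with $i<j$ have total modulus at most $d/(B(B-1))$. Hence
\[
\pm m_x\lambda_u\equiv\frac{\langle x,u\rangle+e}{4d}\pmod1,\qquad|e|\le\tfrac13 .
\]
It follows that
\[
|2\sin\pi m_x\lambda_x|\ge\frac23,\qquad
|2\sin\pi m_x\lambda_u|\le\frac{\pi(|\langle x,u\rangle|+1)}{2d}.
\]

For $F\subset\mathcal U$, let $y_F[k]$ be the nearest integer to
$A\sum_{u\in F}\cos2\pi\lambda_uk$. Before rounding, the mean square of the $N$th
difference at lag $m_x$ over one period $B^d$ is
\[
\frac{A^2}2\sum_{u\in F}(2\sin\pi m_x\lambda_u)^{2N}.
\]
This is at least $\frac12A^2(2/3)^{2N}$ if $x\in F$, and at most
$\frac12A^2\beta(\pi/2)^{2N}$ otherwise. The valid positions contain at least one
full period, so the mean over them is within a factor two of this value. Rounding
changes the root mean square by at most $2^{N-1}$.

Choose $\beta$ small and then $A$ large, both depending only on $N$. An estimate
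with accuracy $1/2$ at lag $m_x$ then decides whether $x\in F$. Moreover,
$|y_F[k]|\le Ad^N+1\le M$ for large $M$. For some fixed choice of the coins, the
final state therefore determines at least two thirds of the $2^{|\mathcal U|}$
sets $F$. This requires at least $|\mathcal U|-2$ bits.

(b) We adapt the lower bound for long periods in \cite{ejs}. We use the augmented
index bound \cite{bjkk}: if one party holds $s$ bits, and another party knows an
index and all the preceding bits, then a single message that reveals the indexed
bit with probability $2/3$ has $\Omega(s)$ bits.

Put $m_0=\lceil M/(N+1)\rceil$, and consider the lags
$m_0\le m<(1+\delta)M/(N+1)$. Their number is $\delta M/(N+1)+O(1)$. The last
valid position for $m$ is $k_m=M-Nm-1$, which lies in $[0,m_0)$. The first party
places its bits at the positions $k_m$ and zeros elsewhere in $[0,m_0)$. It runs
the algorithm on these readings and sends the state.

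To learn $y[k_m]$, the second party continues the record with zeros, except that
\[
y[k+Nm]=-(-1)^Ny[k],\qquad0\le k<k_m .
\]
It knows these values. For $0\le k\le k_m$ and $0<j<N$, the position $k+jm$ lies
in $[m,Nm)$, where the record vanishes. Hence $\Delta_m^Ny[k]=0$ for $k<k_m$, and
$E_N(m)^2=y[k_m]$. The estimate at lag $m$ reveals this bit.
\end{IEEEproof}
\medskip

The proof of (a) uses only the size of the final state. It therefore applies to
any summary of the curve, even one computed with free access to the record. Thus
the number of bits needed to describe the curve and the number needed to compute
it in one pass are both $(\log M)^{\Theta(N)}$, for $U=M$ and fixed accuracy.

\section{Concluding Remarks}\label{sec:conc}

For integer records of known length and polynomial size, the overlapping Allan
variance of any fixed order $N$ can be approximated at all lags up to $M/(32N)$
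in one pass, and the memory needed is $(\log M)^{\Theta(N)}$. The main tool is an
expansion of the $N$th difference in which all large cancellations take place
among a few fixed sequences. The same expansion shows that any stability mask can
be checked, up to a polylogarithmic factor, at polylogarithmically many averaging
times.

Three questions remain. The best exponent of $\log M$ is located only between $N$
and $cN$. The largest range that allows polylogarithmic memory is located only
between $M/(32N)$ and about $M/(N+1)$. Finally, an algorithm for use in an
instrument would also need polylogarithmic time per reading, which we have not
obtained.

\end{document}
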